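# A Dichotomy for Plated and Relational Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Plate diagrams, and relational templates such as Markov logic networks, build a factor graph by copying a few factors across a population. We determine which templates allow exact inference in time polynomial in the population size. The answer depends on a single, decidable pattern, which we call a *bridge*. Without a bridge, inference takes polynomial time for every fixed domain size, even when treewidth is unbounded and no equivalent factor graph grammar exists. With a bridge, inference is $\#\mathrm P_1$-hard for some fixed domain size. In particular, a plate diagram consisting of a path of three variables is hard. The main step is to show that degree constraints alone can force a linear order on a population of interchangeable individuals.

## 1 Introduction

Many probability models repeat a small piece of structure for every document, every user, or every pair of people. Plate notation (Buntine, 1994), parametric factors (Poole, 2003) and Markov logic networks (Richardson and Domingos, 2006) describe such a model by a fixed template, which is unrolled once the population is known. One would like to tell from the template whether inference will scale.

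One approach uses treewidth. Obermeyer et al. (2019) characterize the plated factor graphs on which variable elimination is efficient. Chiang and Riley (2020) convert these into factor graph grammars (FGGs), and set the rest aside as presumably intractable. But the hardness result of Obermeyer et al. lets each copy of a factor have its own table. When the copies share a table, as they do in a FGG, large treewidth need not make inference hard. Restricted Boltzmann machines, for example, become easy.

Exploiting shared tables is the subject of *lifted inference*. Polynomial-time algorithms are known for factors with two indices (Van den Broeck, 2011; Taghipour et al., 2013), for several extensions (Kazemi et al., 2016; Kuželka, 2021), and for $\gamma$-acyclic conjunctive queries (Beame et al., 2015). Hard instances have been built from three-variable sentences and from conjunctive queries (Beame et al., 2015), and from built-in orders or equivalence relations (Kuang et al., 2025). For *unshared* weights, Dalvi and Suciu (2012) classify all unions of conjunctive queries. For shared tables we know of no classification, even for plate diagrams.

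This paper classifies all templates. It has three parts:

- We define bridges and state the dichotomy (§3).
- We give a polynomial-time algorithm for every template without a bridge, whatever its arities (§4).
- We prove that every template with a bridge is hard (§5). The key case has no cycles, no repeated variable symbols and no built-in order.

## 2 Background

We first fix notation for templates (§2.1) and recall the relevant complexity class (§2.2).

### 2.1 Templates

**Definition 1.** A *template* $H$ consists of:

- A finite set of *plates*.
- A finite set of *symbols*, each with a list of plates for its arguments. The length of the list is its *arity*.
- A finite set of *factors*. Each has a finite set of *indices*, each index belonging to a plate, and a list of *atoms* $v(i_1,\dots,i_k)$. Here $v$ is a symbol and $i_1,\dots,i_k$ are indices of the appropriate plates, possibly repeated.

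The template is *plated* if no symbol has two arguments in one plate and no factor has two indices in one plate. In that case $P(v)$ denotes the set of plates of $v$.

Plated templates are the plated factor graphs of Obermeyer et al. (2019).

**Definition 2.** A *population* gives each plate a set of *individuals*, the sets being disjoint. A *substitution* for a factor maps each of its indices to an individual of that index's plate, not necessarily injectively. The *unrolling* of $H$ is the factor graph with one variable for each *ground atom* $v(a_1,\dots,a_k)$ and one *ground factor* for each factor and substitution.

Individuals may have observed attributes, which we call *colors*. The *pattern* of a substitution records the color it gives each index, and which indices it maps to the same individual.

**Definition 3.** For a fixed template $H$ and integer $m$, the input to the problem $\mathrm{SP}(H,m)$ is:

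- A finite population, listed explicitly, with at most $m$ colors.
- A nonempty domain of at most $m$ values for each symbol.
- A table of nonnegative rationals for each factor and pattern.

The output is the sum–product $Z$ of the unrolling: the sum, over all assignments to the ground atoms, of the product of all ground factors.

If $H$ is plated and there is one color, each factor has just one table.

**Example 4.** A restricted Boltzmann machine has plates $I,J$ and one factor with atoms $A(i),B(j)$. Its unrollings have unbounded treewidth, so no FGG generates them. Yet the weight of an assignment depends only on how many copies of $A$ and of $B$ take each value, so $Z$ is a sum of polynomially many easily computed terms.

### 2.2 Counting with unary input

The class $\#\mathrm P_1$ contains the functions that count the accepting computations of a nondeterministic polynomial-time Turing machine on unary input. We use polynomial-time Turing reductions. Some function in $\#\mathrm P_1$ is $\#\mathrm P_1$-hard (Valiant, 1979; Beame et al., 2015). A polynomial-time algorithm for it would imply $\mathrm E=\mathrm{NE}$ (Book, 1974).

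This is the right class for our problem. The sum–product is a polynomial in a bounded number of table entries, and its coefficients are $\#\mathrm P_1$ functions of the exponents and the sizes of the color classes. So $\mathrm{SP}(H,m)$ always reduces to a $\#\mathrm P_1$ function.

## 3 Bridges

Consider the unrolling of $H$ in which every plate is countably infinite. The *support* $\operatorname{supp}(x)$ of a ground atom is the set of individuals in it. Two ground atoms are *neighbors* if they occur in a common ground factor. A *walk* is a sequence of ground atoms in which consecutive ones are neighbors or equal.

**Definition 5.** Let $r,s_1,\dots,s_t,r'$ be a walk with $t\ge1$. Its *core* is
$$C=\operatorname{supp}(s_1)\cap\dots\cap\operatorname{supp}(s_t).$$
The *trace* of an endpoint $x\in\{r,r'\}$ is $\operatorname{supp}(x)\cap C$, and $x$ is *wide* if $\operatorname{supp}(x)\not\subseteq C$. The walk is a *bridge* if both endpoints are wide and neither trace contains the other.

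For a plated template, a *plate bridge* is a sequence of symbols satisfying the same definition, with $P$ in place of $\operatorname{supp}$ and with two symbols being neighbors if they share a factor.

**Proposition 6.** *It is decidable whether a template has a bridge. A plated template has a bridge if and only if it has a plate bridge.*

*Proof.* See Appendix A. ∎

**Example 7.** Writing a line for a binary factor, the plated template
$$R(i,j)\;\text{—}\;S(j,k)\;\text{—}\;T(k,l)$$
is itself a bridge. We call it the *chain*. The longer path
$$U(j,h)\;\text{—}\;R(i,j)\;\text{—}\;S(i,j,k)\;\text{—}\;T(k,l)$$
has no bridge. Neither does Example 4, nor any template whose factors have at most two indices. Over a single plate, the factor with atoms $R(x,y),R(x,z)$ has no bridge, whereas the factor with atoms $R(x,y),R(y,z)$ has one.

**Theorem 8.** *Let $H$ be a template.*

1. *If $H$ has no bridge, then $\mathrm{SP}(H,m)$ is solvable in polynomial time for every $m$.*
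2. *If $H$ has a bridge, then $\mathrm{SP}(H,m)$ is $\#\mathrm P_1$-hard for some $m$. If $H$ is plated, this holds even with one color.*

We prove the two parts in §4 and §5.

## 4 Inference without bridges

The algorithm alternates between splitting factors and summing out symbols. Splitting is a form of counting conversion (de Salvo Braz et al., 2005; Milch et al., 2008), with counts enforced by interpolation as in Kuželka (2021). Summing out is a form of group inversion (Taghipour et al., 2013). What we add is an invariant that guarantees progress.

Fix $H$ and $m$. In this section, "bounded" means bounded in terms of them. We first turn colors into plates, splitting symbols and factors accordingly. The infinite unrolling is unchanged up to renaming, so no bridge appears.

Intermediate instances may have table entries in $\mathbb Q(\sqrt{-1})$. They may also have *large* symbols, whose domains have polynomial size. The other symbols are *small* and have at most $m$ values. We extend Definition 5 by declaring every large endpoint wide.

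**Definition 9.** A template is *safe* if it has no bridge and, within each factor, the index sets of the large atoms are totally ordered by inclusion. An operation on instances is *admissible* if:

- It runs in polynomial time.
- The new template depends only on the old one, and is safe if the old one is.
- It changes $Z$ by at most $\delta$, for any constant $\delta>0$ chosen in advance.

An instance has polynomially many ground atoms and ground factors. So moving each table entry by at most $2^{-t}$ changes $Z$ by at most $2^{\mathrm{poly}-t}$. In particular, we may round entries to polynomially many bits, and we may make them all nonzero.

### 4.1 Removing equality tests

**Lemma 10.** *There is an admissible operation, adding no symbols, after which each factor has a single table and each of its indices occurs in an atom.*

*Proof.* Make all entries nonzero. A factor $e$ has a table $F_\pi$ for each partition $\pi$ of its indices that respects plates. Define tables $F'_\pi$ recursively by the entrywise equation
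$$F_\pi=\prod_{\pi'\text{ refines }\pi}F'_{\pi'}.$$
Replace $e$ by one factor for each $\pi'$, with table $F'_{\pi'}$ and with the indices in each block of $\pi'$ identified. A substitution with pattern $\pi$ is a substitution for this new factor exactly when $\pi'$ refines $\pi$, so weights are preserved.

Remove any index that occurs in no atom by raising the table to the size of its plate. Neighbors are unchanged, and identifying indices preserves inclusions, so safety is preserved. ∎

### 4.2 Splitting factors

Call a factor *covered* if it has no indices, or if one of its atoms contains all of them.

**Lemma 11.** *On a safe instance of the form produced by Lemma 10, there is an admissible operation that makes every factor covered. Every symbol it adds has less than the maximum arity.*

*Proof.* Let $e$ be an uncovered factor with table $F$. Among the index sets of its atoms, at least two are maximal. Let $Q$ be the intersection of the maximal ones. *Link* two atoms if they share an index outside $Q$, and consider the components formed by the atoms that have an index outside $Q$. Each component contains a maximal atom.

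*There are at least two components.* For each maximal set $M$, its intersections with the other maximal sets are totally ordered. Otherwise three atoms would form a bridge under an injective substitution.

Suppose there is just one component. Choose $D=M_1\cap M_2$ minimal among those intersections of two distinct maximal sets that properly contain $Q$. If a maximal set $M$ contains $D$, then $D$ is one of its intersections. This is clear for $M_1$ and $M_2$, and for any other $M$, the smaller of $M\cap M_1$ and $M\cap M_2$ equals $D$. So if $M'$ is linked to $M$, then $M\cap M'$ is comparable with $D$, and by minimality it contains $D$. By connectivity every maximal set contains $D$, which contradicts $D\supsetneq Q$.

*The split.* Atoms in different components have incomparable index sets, so at most one component has a large atom. Let $G_1$ be a component with no large atom, and let $G_2$ consist of all other atoms of $e$. The indices common to $G_1$ and $G_2$ are exactly $Q$.

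Number the joint values of $G_1$ as $\gamma=0,\dots,g-1$, where $g$ is bounded. Fix an assignment to the ground atoms and a substitution $q$ for $Q$. Let $h_\gamma$ count the extensions of $q$ to the indices of $G_1$ under which $G_1$ has value $\gamma$. The ground factors of $e$ that extend $q$ multiply to
$$\prod_{\text{extensions of $q$ to }G_2}\ \prod_\gamma F(\gamma,G_2)^{h_\gamma}.$$

Let $b$ be one more than the number of substitutions for the indices of $G_1$. The histogram $h$ is encoded by the integer $\sum_\gamma h_\gamma b^\gamma<b^g$. By inverting a Vandermonde matrix, find rationals $\Lambda(c,z)$ such that
$$\sum_{z=1}^{b^g}\Lambda(c,z)\,z^{c'}=[c=c']\qquad(0\le c,c'<b^g).$$
Introduce a large symbol $a$ with arguments $Q$, whose values are the pairs $(c,z)$. Write $c_\gamma$ for the base-$b$ digits of $c$. Replace $e$ by three factors:

- One on $a$, with table $\Lambda(c,z)$.
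- One on $a$ and $G_1$, with table $z^{b^\gamma}$.
- One on $a$ and $G_2$, with table $\prod_\gamma F(\gamma,G_2)^{c_\gamma}$.

Summing over the $z$-coordinate of $a(q)$ forces $c_\gamma=h_\gamma$ for all $\gamma$, so $Z$ is preserved. All three tables have polynomial size.

*Safety.* Choose maximal atoms $u_1\in G_1$ and $u_2\in G_2$. Suppose that a large atom $x\in G_2$ had an index set incomparable with $Q$, and let $u\in G_2$ be a maximal atom containing that set. Then $u_1,u,x$ would have been a bridge under an injective substitution. So the large atoms of each new factor are totally ordered.

Next suppose that the new template has a bridge. We may assume that consecutive atoms in it are distinct, so no two $a$-atoms are consecutive. For each $a(q)$ in it, obtain ground atoms $\hat u_1,\hat u_2$ by extending $q$ with distinct fresh individuals. Their supports intersect in $\operatorname{supp}(a(q))$. In the old template, they are neighbors of each other, $\hat u_1$ is a neighbor of every instance of a $G_2$-atom extending $q$, and $\hat u_2$ is a neighbor of every instance of a $G_1$-atom extending $q$.

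If $a(q)$ is an interior atom, replace it by an alternating sequence that contains both $\hat u_1$ and $\hat u_2$ and that begins and ends appropriately. This preserves the core. If it is an endpoint, replace it by whichever $\hat u_i$ is a neighbor of the adjacent atom. This atom has the same trace, and it is wide because it contains a fresh individual. We obtain a bridge in the old template, a contradiction.

Each new factor has fewer maximal index sets than $e$, so a bounded number of splits makes all factors covered. Finally, $a$ has smaller arity than the symbol of $u_1$. ∎

### 4.3 Summing out a symbol

**Lemma 12.** *On a safe instance of the form produced by Lemma 11, there is an admissible operation that removes a symbol $v$ of maximum arity and adds only symbols of smaller arity.*

*Proof.* First consider each occurrence of $v$ with a repeated index. Replace it by a fresh symbol on its distinct indices, with the same domain and the same status (small or large). Add a separate factor that equates the two atoms. Mapping each fresh ground atom to the $v$-atom it equals preserves supports and walks, so the template is still safe.

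Now every occurrence of $v$ contains all the indices of its factor. This is clear for the equality factors. It holds for the others because they are covered and $v$ has maximum arity.

Define a *cell* to be a maximal set of ground $v$-atoms connected by walks of $v$-atoms. All atoms in a cell have the same support, and the substitution of any ground factor touching the cell has that support as its image. So a cell has boundedly many atoms and ground factors, and distinct cells share no ground factor. Summing over the values of a cell gives a function $\Phi$ of its neighbors, which we can tabulate in polynomial time.

Up to renaming individuals, there are boundedly many kinds of cell. For each kind, take a representative, with support $D$. Create a factor whose indices are the members of $D$ and whose atoms are the neighbors of the representative outside the cell. Every injective substitution for this factor yields a cell of the same kind. Every such cell arises from the same number $g$ of substitutions, and these all give the same value of $\Phi$.

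Give the new factor the table $\Phi^{1/g}$ on injective substitutions, using the principal root, and the constant table $1$ on the others. Delete $v$ and its old factors. This preserves $Z$, and we then round the roots.

It remains to check safety. Any two atoms of a new factor are joined by a walk through the representative cell, and that walk has core $D$. If both were large with incomparable supports, it would be a bridge. So the large atoms are totally ordered.

Applying any substitution $\theta$, injective or not, to that walk gives a walk in the old template. Its interior atoms have support $\theta(D)$, which contains the supports of both its ends. Inserting such walks into a bridge of the new template leaves the core and endpoints unchanged, and gives a bridge of the old template. So there is no new bridge. ∎

*Proof of Theorem 8, part 1.* Scale the input tables to integers, which multiplies $Z$ by a known number and makes it an integer. The template is safe, since it has no bridge and no large symbols.

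Apply Lemmas 10, 11 and 12 repeatedly. Each round removes one symbol of maximum arity and adds only symbols of smaller arity. So the process ends, after a number of rounds that depends only on $H$ and $m$. The final instance has no variables, and its sum–product is a product of constants. Choose $\delta$ so that the total error is below $1/2$, and round. ∎

## 5 Hardness with a bridge

Any template with a bridge can simulate the chain (§5.1), and the chain can count matrices with constrained rows and columns (§5.2). The difficulty is that all rows obey the same constraint, and no constraint can compare two rows. We show that an order can be forced nevertheless (§5.3), and use it to lay out a computation (§5.4).

### 5.1 From a bridge to the chain

In the chain, give $S$ the domain $\Sigma$, give $R$ and $T$ the domain $\Omega$, and call the two tables $A$ and $B$. Let plates $J,K$ have size $n\ge1$ and plates $I,L$ have size $\ell\ge1$. The sum–product is the *chain polynomial*
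$$Z_{n,\ell}(A,B)=\sum_{S\in\Sigma^{n\times n}}\ \prod_{j}\Bigl(\sum_{\rho\in\Omega}\prod_k A_{\rho,S_{jk}}\Bigr)^{\ell}\ \prod_{k}\Bigl(\sum_{\rho\in\Omega}\prod_j B_{\rho,S_{jk}}\Bigr)^{\ell}.$$

**Lemma 13.** *Suppose $H$ has a bridge. For all $\Sigma,\Omega$ there is an $m$ such that the coefficients of $Z_{n,\ell}$ can be computed in time polynomial in $n$ and $\ell$, given an oracle for $\mathrm{SP}(H,m)$. If $H$ is plated, one color suffices.*

*Proof.* First let $H$ be plated, with plate bridge $r,s_1,\dots,s_t,r'$ and core $C$. Choose $J\in(P(r)\cap C)\setminus P(r')$ and $K\in(P(r')\cap C)\setminus P(r)$. Choose $I\in P(r)\setminus C$ and $L\in P(r')\setminus C$, taking $I=L$ if possible. Give $J,K$ size $n$, give $I,L$ size $\ell$, and give all other plates size $1$. Then the copies of $r$ are indexed by $(i,j)$ and those of $r'$ by $(k,l)$.

Give $r,r'$ the domain $\Omega$, each $s_h$ the domain $\Sigma$, and all other symbols a single value. Use the factors along the bridge to force $s_h=s_{h+1}$. Some $s_h$ lacks $I$ and some $s_h$ lacks $L$, so their common value depends only on $(j,k)$.

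Put $A$ on a factor joining $r$ to $s_1$, and $B$ on one joining $r'$ to $s_t$. Multiply tables that fall on the same factor, and set unused tables to $1$. The resulting sum–product is $Z_{n,\ell}$, except that a table is raised entrywise to the power $\ell$ if its factor lies in an additional plate of size $\ell$. The chain polynomial has a bounded number of variables and polynomial degree, so in either case interpolation recovers its coefficients.

Now let $H$ be arbitrary. Take a bridge, a ground factor witnessing each of its steps, and the finite set $D$ of all individuals involved. Regard these ground atoms and ground factors as a plated template $H_D$ whose plates are the members of $D$. It has a plate bridge.

To simulate an instance of $H_D$, use $D$ as the set of colors, and take as many individuals of color $d$ as there are in plate $d$. A pattern receives a table of $H_D$ if its colors spell out the corresponding witnessing substitution and its equally colored indices are equal. All other patterns receive the constant table $1$. Give all symbols one common domain, with weight zero for unwanted values. Each ground atom that plays no part multiplies $Z$ by the size of that domain. ∎

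### 5.2 From the chain to degree constraints

The *histogram* of a row, column or matrix counts the occurrences of each letter in it.

**Definition 14.** For a fixed alphabet $\Sigma_0$ and degree $d$, the input to $\mathrm{Mat}(\Sigma_0,d)$ is a number $n$, a histogram $\tau$, and integer polynomials $\varphi,\psi$ of degree at most $d$, with all numbers in unary. The output is the number of matrices in $\Sigma_0^{n\times n}$ with histogram $\tau$ in which every row histogram is a zero of $\varphi$ and every column histogram is a zero of $\psi$.

**Lemma 15.** *For suitable fixed $\Sigma$ and $\Omega$, the problem $\mathrm{Mat}(\Sigma_0,d)$ reduces to computing chain polynomials.*

*Proof.* Let $\Sigma=\Sigma_0\times\{0,1\}^2$, and call the two extra coordinates the *row bit* and the *column bit*. Let $\Omega=\{*\}\cup\{0,\dots,d\}^{\Sigma_0}$.

Substitute $((1+\varepsilon)^{h_\sigma}-1)/\varepsilon$ for each variable $h_\sigma$ of $\varphi$. For each histogram $h$, the result is a polynomial in $\varepsilon$ whose value at $\varepsilon=0$ is $\varphi(h)$. It expands as
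$$\sum_{\rho\ne*}c_\rho(\varepsilon)\prod_{\sigma\in\Sigma_0}(1+\varepsilon)^{\rho_\sigma h_\sigma}$$
for Laurent polynomials $c_\rho$ that do not depend on $h$. With new indeterminates $t_\rho$, set
$$A_{*,(\sigma,x,y)}=[x=0],\qquad A_{\rho,(\sigma,x,y)}=[x=1]\,t_\rho(1+\varepsilon)^{\rho_\sigma}.$$
In the chain polynomial, $t_\rho$ occurs only in powers of $t_\rho^n$. Replace $t_\rho^n$ by $c_\rho(\varepsilon)$. Treat $B$, $\psi$ and the column bits in the same way, and then set $\varepsilon=0$. A row now contributes $1$ if its row bits are all $0$, contributes $\varphi(h)^\ell$ if they are all $1$, and contributes $0$ otherwise. Columns behave likewise.

We can do this separately for each histogram of $S$, because the degree of a monomial in the variables $A_{\cdot,s}$ is $\ell$ times the number of entries equal to $s$. The histogram of a contributing matrix determines how many rows and columns have bit $1$. So we can give each such row and column the sign $-1$, a device also used by Van den Broeck et al. (2014). Summing over the histograms that project to $\tau$ gives
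$$\sum_{S_0\text{ with histogram }\tau}\ \prod_j\bigl(1-\varphi(\text{row }j)^\ell\bigr)\prod_k\bigl(1-\psi(\text{column }k)^\ell\bigr).$$

Take $\ell=p-1$ for a prime $p$ larger than every possible value of $|\varphi|$ and $|\psi|$. By Fermat's little theorem, this sum is the required count modulo $p$. The count is at most $|\Sigma_0|^{n^2}$, so $O(n^2)$ primes of polynomial magnitude determine it. ∎

We will describe instances of $\mathrm{Mat}$ by the conditions they impose. A letter is a tuple, and a coordinate with values in $\{0,1\}$ is a *layer*. The following are available, for columns as well as rows:

- We can forbid a letter, by requiring its count to be zero.
- We can make a coordinate constant along each row, by requiring $h(n-h)=0$ for the count $h$ of each of its values. We call such a coordinate a *row label*.
- Each row can hold boundedly many nonnegative integer *unknowns* of polynomial magnitude. An unknown is represented as $\sum_i z_in^i$, where the $z_i$ are the row's sums in private layers.
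- We can impose boundedly many polynomial equations and inequalities, of bounded degree, on a row's histogram and unknowns. Inequalities use slack unknowns, and $\varphi$ is the sum of the squares of all the equations.
- We can impose any polynomial-time test on the totals of the unknowns over all rows and columns. These totals are determined by $\tau$, so we add up the answers for the $\tau$ that pass.

Private layers multiply the number of solutions. We will divide that effect out at the end.

### 5.3 Forcing an order

Lovász and Szegedy (2011) force staircase shapes in graph limits using densities of small subgraphs. Here only row and column sums are available. We first force an approximate staircase, by making it resemble a smaller copy of itself, and then sharpen it to an exact one.

For a rectangular 0–1 matrix, let $X:[0,1]\to[0,1]$ be the nonincreasing step function that lists the densities of ones in the rows, on intervals of equal length. Define $Y$ in the same way for columns. With $u(s)=1-s$ and the $L^2$ norm, put
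$$\xi=\|X-u\|,\qquad \eta=\|Y-u\|,\qquad \Delta=\|X\|^2+\|Y\|^2-2\!\int\! Y+\tfrac13 .$$
Since $\int X=\int Y$, transposing the matrix does not change $\Delta$. For a nonincreasing $f:[0,1]\to[0,1]$, its *conjugate* $f^*(s)$ is the measure of $\{t:f(t)>s\}$.

**Lemma 16.** *If $\Delta\ge0$, then $\xi\le2\eta$ and $\eta\le2\xi$. If the rows, viewed as sets of columns, are nested, then $\Delta\ge0$.*

*Proof.* We have $\int f^*=\int f$ and $\|f^*\|^2=2\int tf(t)\,dt$, so
$$\|f-u\|^2=\|f\|^2+\|f^*\|^2-2\!\int\! f+\tfrac13=\|f^*-u\|^2. \tag{1}$$

A column with $c$ ones has at most $\min(c,t)$ of them in any $t$ rows. Hence $\int_0^sX\le\int_0^sY^*$ for all $s$, with equality at $s=1$. This is the necessary condition of Gale (1957) and Ryser (1957). As $X$ is nonincreasing, summation by parts gives $\langle X,Y^*-X\rangle\ge0$. Together with (1), this gives
$$\Delta=\eta^2-\bigl(\|Y^*\|^2-\|X\|^2\bigr)\le\eta^2-\|Y^*-X\|^2 .$$
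So if $\Delta\ge0$, then $\xi\le\|X-Y^*\|+\|Y^*-u\|\le2\eta$. Transposing gives $\eta\le2\xi$.

If the rows are nested, then $X=Y^*$ almost everywhere, and $\Delta=\eta^2$. ∎

Given positive integers $N$ and $q$, put $w=300N$ and $n=Nw$. We use layers $V$ and $V'$, and a layer $U_d$ for each $d\in\{0,1,2,q,q+1\}$. Write $r_j,c_k$ for the row and column sums of $V$, and $r'_j$ for the row sums of $V'$. Impose the following conditions.

1. Each row has a label $i\in\{0,\dots,4\}$, and each label occurs on $n/5$ rows. Let $V'_i$ be the submatrix of $V'$ formed by the rows labeled $i$, and let $c^i_k$ be its column sums. Every row $j$ labeled $i$ has $r'_j=5r_j-in$, and $|5c^i_k-c_k|\le4$ for all $i,k$.
2. Each of $V,V'_0,\dots,V'_4$ has $\Delta\ge0$.
3. All $r_j,c_k$ are positive. The *classes* $a_j=\lceil r_j/w\rceil$ and $b_k=\lceil c_k/w\rceil$ satisfy
$$\sum_ja_j^{\,e}=\sum_kb_k^{\,e}=w\sum_{t=1}^Nt^e\qquad(e=1,2).$$
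4. Layer $U_d$ has row sums $w\max(a_j-d,0)$ and column sums $w\max(N+1-b_k-d,0)$.

All of these are available in $\mathrm{Mat}$, with alphabet and degree independent of $N$ and $q$. Squares, ceilings and maxima are held as unknowns. Condition 2 is a test on the totals of the row and column sums and of their squares.

**Lemma 17.** *Conditions 1–4 are satisfiable. In every solution, each class $1,\dots,N$ contains exactly $w$ rows and $w$ columns, and $U_d(j,k)=[a_j-b_k\ge d]$.*

*Proof.* Write $U_d^\circ(j,k)=[a_j-b_k\ge d]$.

*Existence.* Take $V(j,k)=[k\le j]$. Give row $j$ the label $i$ for which $in/5<j\le(i+1)n/5$, and take $V'(j,k)=[k\le5j-in]$. Then $c_k=n-k+1$ and $5c^i_k=n-5\lceil k/5\rceil+5$, so condition 1 holds. Condition 2 holds because rows are nested. Each class has $w$ rows and $w$ columns, so conditions 3 and 4 hold with $U_d=U_d^\circ$.

*Every solution is approximately uniform.* Let $\xi,\eta$ refer to $V$, and $\xi_i,\eta_i$ to $V'_i$. A row with density $x$ in $V'_i$ has density $(i+x)/5$ in $V$. So $X-u$ is the concatenation of the five functions $X_i-u$, each shrunk by a factor of $5$ along both axes. This gives $\xi\le\frac15\max_i\xi_i$.

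The densities of a column in $V'_i$ and in $V$ differ by at most $4/n$. Sorting preserves this bound, so $\eta_i\le\eta+4/n$. Using Lemma 16 twice,
$$\xi\le\tfrac25\bigl(\eta+\tfrac4n\bigr)\le\tfrac45\xi+\tfrac8{5n}.$$
Hence $\xi\le8/n$ and $\eta\le16/n$.

For $0\le t\le N$, define
$$\alpha_t=\#\{j:a_j\le t\}-tw,\qquad\beta_t=\#\{k:b_k\le t\}-tw .$$
Then $|\alpha_t|=n\,|X^*(t/N)-u(t/N)|$, and likewise for $\beta_t$ and $Y^*$.

Suppose a nonincreasing $f:[0,1]\to[0,1]$ differs from $u$ by $z$ at some point. On one side of that point, it differs by at least $z-x$ at distance $x\le z$. So $\|f-u\|^2\ge z^3/3$. Applying this to $X^*$ and $Y^*$ and using (1),
$$|\alpha_t|,\ |\beta_t|\le(768n)^{1/3}<62N<w/4. \tag{2}$$

*Every solution is exactly uniform.* Put $\kappa(a,b)=2(a-b)+1$ and
$$E=\sum_{j,k}\bigl(U_0^\circ(j,k)-U_0(j,k)\bigr)\,\kappa(a_j,b_k).$$
Each entry at which $U_0$ and $U_0^\circ$ differ contributes at least $1$ to $E$.

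Let $\mu(t)$ and $\nu(t)$ count the rows and columns in class $t$. A row of class $t$ has $tw$ ones in $U_0$ and $tw+\beta_t$ ones in $U_0^\circ$. Therefore
$$E\ge\sum_{t=1}^N\mu(t)\,|\beta_t|. \tag{3}$$

To evaluate $E$, define the bilinear form $\mathcal K(\mu,\nu)=\sum_{a\ge b}\kappa(a,b)\mu(a)\nu(b)$, and let $\bar w$ be the constant histogram with value $w$. Then $\sum U_0^\circ\kappa=\mathcal K(\mu,\nu)$. Also,
$$\mathcal K(\mu,\bar w)=w\sum_ja_j^2,\qquad \mathcal K(\bar w,\nu)=w\sum_k(N+1-b_k)^2,$$
$$\sum U_0\kappa=w\sum_ja_j(2a_j+1)-2w\sum_kb_k(N+1-b_k).$$
By condition 3, each of these three quantities has the value it would have for uniform classes, namely $\mathcal K(\bar w,\bar w)$. It follows that $E=\mathcal K(\mu-\bar w,\nu-\bar w)$. Since
$$[a\ge b]\,\kappa(a,b)=\sum_{t=1}^N[b\le t]\bigl([a\ge t]+[a>t]\bigr),$$
we obtain
$$E=-\sum_{t=1}^N\beta_t(\alpha_{t-1}+\alpha_t). \tag{4}$$

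By (2), we have $|\alpha_{t-1}+\alpha_t|<w/2$, while $\mu(t)=w+\alpha_t-\alpha_{t-1}>w/2$. So (3) and (4) force every $\beta_t$ to be zero. Then $E=0$ and $U_0=U_0^\circ$. The column sums of $U_0$ now say that exactly $(N+1-b)w$ rows have class at least $b$, for each $b$. So the row classes are uniform too.

Finally, $U_d$ and $U_d^\circ$ now have the same row and column sums, so
$$\sum_{j,k}\bigl(U_d^\circ(j,k)-U_d(j,k)\bigr)\bigl(2(a_j-b_k-d)+1\bigr)=0 .$$
Any entry at which they differed would contribute a positive term, so $U_d=U_d^\circ$. ∎

### 5.4 Simulating a machine

**Theorem 18.** *For some $\Sigma_0$ and $d$, the problem $\mathrm{Mat}(\Sigma_0,d)$ is $\#\mathrm P_1$-hard.*

*Proof.* Fix a one-tape machine for a $\#\mathrm P_1$-hard function. Arrange that it idles deterministically after accepting and has no move after rejecting. We use the standard tableau, in which a tile records a tape cell before and after one step, together with any move of the head that affects it. Border tiles occupy the first and last columns.

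Read a $q\times q$ tableau row by row, where $q$ is polynomial in the input length and large enough to contain the input and every computation. With $N=q^2$, accepting computations correspond bijectively to the words $\gamma_1\cdots\gamma_N$ over a fixed set of tiles such that:

- Each pair $(\gamma_t,\gamma_{t+1})$ lies in a fixed horizontal relation.
- Each pair $(\gamma_t,\gamma_{t+q})$ lies in a fixed vertical relation.
- Each $\gamma_t$ lies in a set determined by which of boundedly many intervals contains $t$. This specifies the initial configuration.

Impose conditions 1–4. Add a row label naming the interval that contains $a_j$, enforced by inequalities. Let $M_0$ be the number of resulting matrices, private layers included. By Lemma 17, $M_0>0$.

Now add a tile as a row label and another as a column label. By Lemma 17, the letter at $(j,k)$ reveals whether $a_j-b_k$ is $0$, $1$ or $q$. Forbid letters so that in these three cases the column tile and the row tile are respectively equal, horizontally related, and vertically related. Also require the row tile to suit the row's interval.

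Every class is nonempty, so the first case makes the tile a function of the class. The remaining requirements say that these $N$ tiles form a tableau. No new private layers are needed. So each of the $M_0$ matrices extends in exactly as many ways as there are accepting computations. If $M_1$ is the new count, the answer is $M_1/M_0$. ∎

*Proof of Theorem 8, part 2.* Combine Theorem 18, Lemma 15 and Lemma 13. ∎

## 6 Conclusion

Unless every $\#\mathrm P_1$ function is computable in polynomial time, a template with shared tables allows polynomial-time exact inference for every fixed domain size exactly when it has no bridge. The tractable class includes plate diagrams that FGGs cannot express, and the hard class begins with a path of three variables.

The theorem classifies structures. A template with a bridge may still be easy for particular tables or small domains, and our reduction treats the tables as input. Classifying individual models remains open. So do the corresponding questions for approximate inference, and for observations attached to pairs of individuals.

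## Broader Impact

The criterion could let a modeling system decide, before seeing a population, whether to attempt exact inference. The exponent of our algorithm grows with the template and the domain size, so polynomial time need not mean practical. We foresee no direct harm from these theoretical results.

## References

P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. 2015. Symmetric weighted first-order model counting. In *Proc. PODS*.

R. V. Book. 1974. Tally languages and complexity classes. *Information and Control*, 26.

W. L. Buntine. 1994. Operations for learning with graphical models. *JAIR*, 2.

D. Chiang and D. Riley. 2020. Factor graph grammars. In *Proc. NeurIPS*.

N. Dalvi and D. Suciu. 2012. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6).

R. de Salvo Braz, E. Amir, and D. Roth. 2005. Lifted first-order probabilistic inference. In *Proc. IJCAI*.

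D. Gale. 1957. A theorem on flows in networks. *Pacific J. Math.*, 7.

S. M. Kazemi, A. Kimmig, G. Van den Broeck, and D. Poole. 2016. New liftable classes for first-order probabilistic inference. In *Proc. NeurIPS*.

Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. 2025. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv preprint.

O. Kuželka. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR*, 70.

L. Lovász and B. Szegedy. 2011. Finitely forcible graphons. *J. Combin. Theory Ser. B*, 101.

B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes, and L. P. Kaelbling. 2008. Lifted probabilistic inference with counting formulas. In *Proc. AAAI*.

F. Obermeyer, E. Bingham, M. Jankowiak, J. Chiu, N. Pradhan, A. Rush, and N. Goodman. 2019. Tensor variable elimination for plated factor graphs. In *Proc. ICML*.

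D. Poole. 2003. First-order probabilistic inference. In *Proc. IJCAI*.

M. Richardson and P. Domingos. 2006. Markov logic networks. *Machine Learning*, 62.

H. J. Ryser. 1957. Combinatorial properties of matrices of zeros and ones. *Canadian J. Math.*, 9.

N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis, and H. Blockeel. 2013. Completeness results for lifted variable elimination. In *Proc. AISTATS*.

L. G. Valiant. 1979. The complexity of enumeration and reliability problems. *SIAM J. Computing*, 8(3).

G. Van den Broeck. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Proc. NeurIPS*.

G. Van den Broeck, W. Meert, and A. Darwiche. 2014. Skolemization for weighted first-order model counting. In *Proc. KR*.

## A Proof of Proposition 6

A walk $r,s_1,\dots,s_t,r'$ is a bridge exactly when there are individuals $i,j,k,l$ such that:

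- Every $s_h$ contains $j$ and $k$.
- The atom $r$ contains $i$ and $j$ but not $k$, and $r'$ contains $k$ and $l$ but not $j$.
- Some $s_h$ omits $i$, and some $s_h$ omits $l$.

Up to renaming there are finitely many choices of $(i,j,k,l)$. For each choice, the plate-preserving permutations that fix these individuals have finitely many orbits on ground atoms and on ground factors. The three conditions depend only on orbits, and every walk between orbits lifts to a walk between atoms. So the existence of a bridge is a reachability question in a finite, computable graph, with two extra bits recording whether $i$ and $l$ have been omitted.

Now let the template be plated. A plate bridge becomes a bridge when we choose one individual in each plate.

Conversely, take a bridge with core $C$, and let $C'$ be the set of plates common to the symbols of $s_1,\dots,s_t$. In a plated template, neighbors agree on the individual in each plate they share. So $C$ consists of exactly one individual from each plate of $C'$, and an endpoint contains that individual exactly when its symbol has that plate. Hence the traces in $C$ correspond to the traces in $C'$, and an endpoint is wide exactly when its symbol has a plate outside $C'$. The symbols of the bridge therefore form a plate bridge. ∎
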